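# Reconstruction Ties in Graph-Level Anomaly Detection: Limits of Error Summaries at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph autoencoders detect anomalous graphs through their reconstruction errors. Kim et al. showed that the mean error can rank an anomaly below normal graphs. Their remedy, MuSE, feeds several summaries of the errors to a one-class classifier. We prove limits on all such remedies for large random graphs with independent edges. The limits apply to message-passing autoencoders that add finite-precision messages exactly, with arbitrary weights and node features, identifiers included.

We construct *reconstruction ties*: anomalies, chosen with knowledge of the weights, that have exactly the same activations and error summaries as a normal sample. At fixed precision, even the multisets of errors coincide. For detectors of capacity $n^{o(1)}$ on $n$-node graphs, a fixed, randomly placed block pattern can always be hidden with $o(n^2)$ edge edits if and only if it preserves expected degrees. For two communities, $n^{3/2+o(1)}$ edits suffice, and this exponent is optimal. When edge probabilities are bounded away from 0 and 1, anomalous ties persist as long as each node receives $o(n)$ bits and the summaries hold $o(n^2)$ bits. Both bounds are sharp.

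## 1 Introduction

Graph-level anomaly detection (GLAD) asks which graphs in a collection are unlike the rest. A common approach trains a graph autoencoder on normal graphs and flags the graphs that it reconstructs badly. Kim et al. [1] found that this can fail through a *reconstruction flip*, in which a graph with stronger communities than the training graphs has a smaller mean error.

They also argued that anomalies still have unusual error *distributions*. Their method, MuSE, therefore represents a graph by several summaries of its errors, and it permits any aggregation functions. This raises a question: with enough summaries and a good enough encoder, does every conspicuous anomaly leave a mark on the errors?

We show that it does not. Fix the depth, width and number format of the autoencoder, assume that neighbor sums are exact, and give it any weights. With high probability, a sample of $G(n,1/2)$ has a partner that differs from **two disjoint cliques** in only $n^{3/2+o(1)}$ node pairs, yet has the same embedding at every node and the same multiset of errors. We call this a *reconstruction tie*. A flip can be repaired by reading the errors differently, but a tie cannot.

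Our contributions concern normal graphs with independent edges and anomalies that may depend on the detector.

- **Which patterns can be hidden (Theorem 1).** At capacity $n^{o(1)}$, the fixed block patterns that can always be hidden with $o(n^2)$ edits are exactly those that preserve expected degrees.
- **At what cost (Theorem 2).** At that capacity, two communities of fixed strength can be hidden with $n^{3/2+o(1)}$ edits. On the synthetic graphs of [1], a two-layer detector withstands $o(n^{3/2})$ edits.
- **Up to what capacity (Theorem 3).** With edge probabilities bounded away from 0 and 1, removing all anomalous ties requires enough bits to store the graph, up to a constant factor.

## 2 Related Work and Preliminaries

In this section, we place the results among earlier limitations of autoencoders and graph neural networks (GNNs), and then define the detectors that we study.

### 2.1 Related work

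**Failures of reconstruction-based detection.** The closest work is [1], whose negative results concern the mean error. Bouman and Heskes [2] show that autoencoders for vector data can reconstruct distant anomalies perfectly. Unusually small errors are themselves a signal, so neither result limits MuSE. Lu and Yan [3] find experimentally that many GLAD methods miss structural changes that simple counts detect.

**Limits of message passing.** The Weisfeiler–Leman bound [4] gives exact collisions for GNNs. However, it is vacuous when nodes have distinct features, as in the synthetic graphs of [1], and the test identifies almost every graph [5]. Hladký and Hng [6] construct Weisfeiler–Leman equivalent graphs near any two fractionally isomorphic graphons. There both graphs are designed, whereas our normal graph is an untouched sample. Graphon results [7] give approximate agreement under continuity assumptions. Communication bounds [8, 9] handle finite precision, but use graphs with narrow cuts. We obtain exact agreement on typical dense graphs, with identifiers and without continuity. The theme of inputs tailored to a fixed sketch appears in [10] for real vectors. Here the difficulty is that the input must remain a symmetric 0/1 matrix close to a prescribed one.

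**Borrowed techniques.** Lemma 2 is a form of the partial coloring argument of Beck [11] and Spencer [12]. Lemma 3 controls adaptivity by mutual information, as in [13]. Our main technical contribution is a selection of edits that cancels at both endpoints of every edge, together with its multiscale version.

### 2.2 Preliminary

**Graphs.** We identify a simple graph on $[n]$, $n\ge3$, with its adjacency matrix. An *edit* toggles one pair, and $\operatorname{dist}$ counts edits. The feature matrix $X$ is fixed and arbitrary. "With high probability" means with probability tending to one as $n\to\infty$.

**Autoencoders.** In layer $l\le L$, node $j$ receives the sum $\sum_i A_{ij}m^{(l)}_{ij}$. The message $m^{(l)}_{ij}\in\mathbb Z^w$ has entries of absolute value at most $2^b$, where $L,w\ge1$ and $b\ge0$. It may be any function of $i$, $j$, $X$ and all sums from earlier layers. The *trace* $\Pi(A)$ lists the sums received by all nodes in all layers. The embeddings, the reconstructions $\hat A$ and $\hat X$, and the node errors are arbitrary functions of the trace.

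**Detectors.** The pair errors are $\ell(A_{ij},\hat A_{ij})$ for a loss $\ell$. Let $\mathcal E$ contain the values $\ell(0,z)$ and $\ell(1,z)$ for all possible decoder outputs $z$. For a vector-valued function $\phi$ on $\mathcal E$, the *summary* is
$$\Sigma(A)=\sum_{i,j}\phi\big(\ell(A_{ij},\hat A_{ij})\big).$$
A *detector* scores $A$ by any function of $(\Pi(A),\Sigma(A))$. Its *node capacity* and *summary capacity* are
$$B=Lw\ln(2^{b+1}n+1),\qquad S=\ln\Big|\Big\{\sum_{i,j}\phi(x_{ij}):x\in\mathcal E^{n\times n}\Big\}\Big|.$$
Note that $B\ge\ln n\ge1$. We say that $A'$ **ties** with $A$ if $\Pi(A')=\Pi(A)$ and $\Sigma(A')=\Sigma(A)$.

**MuSE as a detector.** The GIN encoder [4] of MuSE fits this model when its numbers have a finite format and its neighbor sums are exact. For $X=I_n$, the first linear map commutes with the sum, so $w$ is still the hidden width. Degree features cost one extra layer. Fixed depth, width and format give $B=O(\log n)$.

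If $\phi$ is the one-hot encoding of $\mathcal E$, then $\Sigma$ is the **entire multiset of pair errors**, which determines every symmetric aggregation of them. In this case $S\le\ln\binom{n^2+|\mathcal E|}{|\mathcal E|}$. This is $O(\log n)$ for a fixed output format, and $o(n^2)$ whenever $|\mathcal E|=o(n^2)$.

## 3 Analysis of Error Summaries

In this section, we make the following claims precise for detectors with $B,S=n^{o(1)}$.

> **Claims**
> - *A block pattern that preserves expected degrees can be hidden in a tie, at any admissible strength.*
> - *A block pattern that changes expected degrees cannot be hidden from a detector that reads degrees.*

### 3.1 Synthetic graphs

**Normal graphs.** Let $P=(p_{ij})$ be a symmetric matrix of probabilities with zero diagonal. With independent uniform variables $\omega_{ij}\in[0,1]$ for $i<j$, the normal graph is
$$A_{ij}=\mathbf 1[\omega_{ij}<p_{ij}].$$
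The Syn-Com graphs of [1] with strength $\tau$ are a special case. Their nodes form two equal halves, and $p_{ij}$ is $(1+\tau)/2$ within a half and $(1-\tau)/2$ across.

**Planted graphs.** A *pattern* is a symmetric real $r\times r$ matrix $Q$. Give the nodes independent uniform labels $c_i\in[r]$, independent of $\omega$, and put
$$A^*_{ij}=\mathbf 1[\omega_{ij}<p_{ij}+Q_{c_ic_j}].$$
We always assume that $Q$ is *admissible*, meaning that these thresholds lie in $[0,1]$ for all labels. The pattern is *balanced* if its rows sum to zero. Equivalently, planting preserves the expected degree of a node given its own label.

The *community pattern* adds $\delta\sigma_i\sigma_j$ for independent uniform signs $\sigma_i$ and some $\delta>0$. It is admissible when $\delta\le p_{ij}\le1-\delta$ for all $i\ne j$.

**Cost of hiding.** For a given detector, define
$$\operatorname{cost}=\min\{\operatorname{dist}(A',A^*):A'\text{ ties with }A\}.$$

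**A reference score.** To confirm that our graphs are anomalous, we use the centered four-cycle count $C(G)=\operatorname{tr}(G-P)^4$. Only closed walks that repeat each of their pairs contribute to its expectation on normal graphs. Hence
$$\mathbb E\,C(A)\le2n^3.\tag{1}$$

### 3.2 Theoretical analysis

**Setting.** We assume nothing about training. In asymptotic statements, $P$ and the detector may vary with $n$. A detector *withstands $z$ edits* if there is a deterministic threshold such that, with high probability, $A$ scores below it and every graph within $z$ edits of $A^*$ scores above it. This implies $\operatorname{cost}>z$ with high probability.

**Theoretical results.** The proofs are in Appendix A. We begin with the two claims.

**Theorem 1 (Patterns that can be hidden).** *Fix an admissible pattern $Q$.*

*(a) If $Q$ is balanced, then $\mathbb E\operatorname{cost}=o(n^2)$ for every detector with $B,S=n^{o(1)}$.*

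*(b) Otherwise, a one-layer detector with $B=O(\log n)$ and $S=0$ withstands $\Omega(n^2)$ edits.*

For example, for fixed $r$, a sample of $G(n,1/r)$ ties with high probability with a graph within $o(n^2)$ edits of $r$ disjoint cliques. For $r\geq3$, a sample of $G(n,2/r)$ likewise ties with a graph close to a blow-up of the $r$-cycle. Thus dense versions of both patterns studied in [1] can be hidden at full strength.

Next, we quantify the cost for two communities.

**Theorem 2 (Cost of hiding communities).** *Consider an admissible community pattern, and let $d=\delta n$.*

*(a) For every detector and every integer $q\ge1$,*
$$\mathbb E\operatorname{cost}\le23\,nd\left[\left(\frac{130B}{d^{1/(q+1)}}\right)^{q/2}+\sqrt{\frac Sn}\,\right].$$
*In particular, if $\delta$ is fixed and $B,S=n^{o(1)}$, then $\mathbb E\operatorname{cost}\le n^{3/2+o(1)}$.*

*(b) On Syn-Com graphs with fixed $\tau$ and $\delta$, a two-layer detector of width one, with $B=O(\log n)$ and $S=0$, withstands any $o(n^{3/2})$ edits. Its score is a mean node error.*

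So a suitable mean error already attains the best exponent. Neither a network of capacity $n^{o(1)}$ nor the whole fixed-precision error distribution improves it.

Part (a) also covers sparser graphs and larger networks. Planting changes about $nd/2$ pairs. Taking $q=1$, the cost is a vanishing fraction of this whenever $B=o(\sqrt d)$ and $S=o(n)$.

Finally, we locate the capacity at which anomalous ties can disappear.

**Theorem 3 (Capacity needed to avoid ties).** *Fix $\delta>0$, and suppose that $\delta\le p_{ij}\le1-\delta$ for all $i\ne j$.*

*(a) For every detector with $B=o(n)$ and $S=o(n^2)$, there is a random graph $A'$ that always ties with $A$ and satisfies $C(A')/n^3\to\infty$ in probability.*

*(b) There is a detector with $B=O(n)$ and $S=0$ for which no two distinct graphs tie. There is another with $B=O(\log n)$ and $S=O(n^2)$.*

## 4 Implications in Graph-Level Anomaly Detection

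We now express the results in terms of AUROC, the metric of [1]. As usual, equal scores receive half credit.

**Corollary 4 (Chance-level detection).** *In Theorem 1(a) with $Q\ne0$, let $A'$ attain the minimum that defines the cost. Alternatively, take $A'$ from Theorem 3(a). Draw normal graphs from the law of $A$ and anomalies from the law of $A'$. Then every score computed from $(\Pi,\Sigma)$ has AUROC exactly $1/2$, while the AUROC of $C$ tends to $1$.*

**More summaries do not remove the blind spot.** At fixed depth, width and precision, we may take $\Sigma$ to be the full multiset of errors. For each trained autoencoder, one anomaly distribution then defeats all moments, quantiles and extreme values simultaneously, followed by any classifier. Giving the classifier the node embeddings does not help.

**Stronger communities can remain undetected.** The experiments of [1] train on Syn-Com with $\tau=0.4$, for which $\delta=0.3$ is admissible. For large $n$, Theorem 2 therefore hides a second bisection of strength $0.6-o(1)$, stronger than the one seen in training.

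## 5 Discussions

We have shown that summarizing reconstruction errors has limits that persist with node identifiers and arbitrary training. We close with the restrictions of the analysis.

**Dependence on the weights.** Our anomalies are tailored to a fixed detector, and we do not give an efficient algorithm for finding them. Theorem 2(b) shows that unedited planted graphs can be detected. The results do not cover detectors that draw fresh randomness after the anomaly is chosen, or rounding that depends on the order of summation.

**Graph size.** The bounds are informative when degrees are large compared with the capacity. They do not predict performance on small molecular benchmarks. They also exclude the width-$n$ linear model used in the theorems of [1].

**Intermediate capacity.** In dense graphs, we hide two communities when $B=o(\sqrt n)$ and $S=o(n)$, and finer patterns when $B=o(n)$. Whether two communities of constant strength can be hidden for every $B=o(n)$ remains open.

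## Appendix A: Proof

We first prove four lemmas, and then the results in the order stated. Whenever several largest subfamilies are available, we choose the first in a fixed order.

### A.1 Auxiliary lemmas

Fix a possible trace $\pi$. It determines $\hat A$ and all messages. Let $m_{ij}\in\mathbb Z^{Lw}$ concatenate the messages from $i$ to $j$. For $i<j$, let $\psi_{ij}$ be the change in the summary when the edge $ij$ is inserted while $\hat A$ is held fixed. Call a symmetric matrix $\Delta$ with zero diagonal *neutral* for $\pi$ if
$$\sum_i\Delta_{ij}m_{ij}=0\ \text{ for every }j,\qquad\sum_{i<j}\Delta_{ij}\psi_{ij}=0.\tag{2}$$
Sums of neutral matrices are neutral. We use three counting facts.

- **(F1)** For each $j$, the sums $\sum_i x_im_{ij}$ with $x\in\{0,\pm1\}^n$ take at most $e^B$ values.
- **(F2)** For any fixed choice of signs, the vectors $\pm\psi_{ij}$ have at most $e^S$ subset sums.
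- **(F3)** There are at most $e^{nB}$ traces.

Facts (F1) and (F3) hold because every coordinate is an integer in $[-2^bn,2^bn]$. For (F2), start from the graph of negatively signed pairs. Each subset sum is the change in its summary, with $\hat A$ fixed, when that subset is toggled.

**Lemma 1.** *If $A$ and $A'$ are graphs and $A'-A$ is neutral for $\Pi(A)$, then they tie.*

*Proof.* If the sums agree before layer $l$, then the messages of layer $l$ agree, and (2) shows that its sums agree. By induction the traces agree, and so do the reconstructions. The last equation of (2) now gives equal summaries. ∎

**Lemma 2.** *Let $(g_i)$ be at most $M$ vectors with at most $e^K$ subset sums, and let $\epsilon_i$ be independent uniform signs. Let $\lambda$ be the least number of terms that must be removed from $\sum_i\epsilon_ig_i$ to make it zero. Then, for $t>0$,*
$$\Pr(\lambda\ge t)\le e^{K-t^2/(2M)},\qquad\mathbb E\,e^{\lambda^2/(4M)}\le2e^{K/2}.$$

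*Proof.* Put $f(\epsilon)=\sum_{\epsilon_i=1}g_i$. If $f(\epsilon)=f(\epsilon')$, then $\sum_{\epsilon_i\ne\epsilon_i'}\epsilon_ig_i=0$. So $\lambda(\epsilon)$ is at most the Hamming distance from $\epsilon$ to $-\epsilon'$.

Let $\mathcal F$ be the set of sign vectors with $\lambda\ge t$ and a given value of $f$, and suppose that it is nonempty. The Hamming distance $h$ to $\mathcal F$ is zero on $\mathcal F$ and at least $t$ on $-\mathcal F$. Changing one sign changes $h$ by at most one, so the bounded differences inequality [14] gives $\mathbb E e^{\theta(h-\mathbb Eh)}\le e^{\theta^2M/8}$ for all real $\theta$. Hence, for $\theta>0$,
$$\Pr(\mathcal F)^2e^{\theta t}\le\mathbb Ee^{-\theta h}\,\mathbb Ee^{\theta h}\le e^{\theta^2M/4}.$$
Taking $\theta=2t/M$ and summing over the values of $f$ proves the first bound. Thus $\lambda^2/(2M)$ is stochastically dominated by $K$ plus a standard exponential variable, which proves the second. ∎

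The actual trace depends on the graph. The next lemma accounts for this dependence.

**Lemma 3.** *Let $\Theta$ be independent of $\omega$, and let $E_1,\dots,E_N$ be fixed disjoint sets of pairs. Suppose that bounded functions $f_t$ satisfy $\mathbb E\exp f_t(\pi,\Theta,\omega_{E_t})\le e^\kappa$ for every fixed trace $\pi$. Then*
$$\sum_{t}\mathbb E f_t(\Pi(A),\Theta,\omega_{E_t})\le nB+N\kappa.$$

*Proof.* Write $\Pi=\Pi(A)$. Apply the entropy inequality $\mathbb E_\mu f\le D(\mu\Vert\nu)+\ln\mathbb E_\nu e^f$ to the joint law of $\Pi$ and $(\Theta,\omega_{E_t})$ and the product of their marginals. The $t$-th term is at most
$$I(\Pi;\Theta,\omega_{E_t})+\kappa=I(\Pi;\omega_{E_t})+\kappa.$$
Since the $\omega_{E_t}$ are independent, $\sum_tI(\Pi;\omega_{E_t})\le H(\Pi)$, which is at most $nB$ by (F3). ∎

The last lemma cancels edits at their larger endpoints first and at their smaller endpoints second.

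**Lemma 4.** *Fix a trace, an interval $U\subseteq[n]$ and numbers $x_i\in\{0,\pm1\}$ for $i\in U$. For each $j>\max U$, let $Z_j\subseteq U$ be a **packet**, meaning that $\sum_{i\in Z_j}x_im_{ij}=0$. Put*
$$g_j=\Big(\big(x_im_{ji}\mathbf 1[i\in Z_j]\big)_{i\in U},\ \sum_{i\in Z_j}x_i\psi_{ij}\Big).$$
*These vectors have at most $e^{|U|B+S}$ subset sums. If $\sum_{j\in J}y_jg_j=0$ for signs $y_j$, then the symmetric matrix with entries $x_iy_j$ for $j\in J$, $i\in Z_j$, and zeros on all other pairs, is neutral.*

*Proof.* The count follows from (F1) and (F2). The packet condition gives (2) at each $j\in J$. The coordinates of $\sum_{j\in J}y_jg_j=0$ give (2) at the nodes of $U$ and for the summary. ∎

We identify a packet $Z_j$ with the set of pairs $\{ij:i\in Z_j\}$.

### A.2 Proof of Theorem 1

**Part (a): reduction to rank-one steps.** We may assume $Q\ne0$. Then $Q$ has entries of both signs, so admissibility gives $p_{ij}\in[\eta,1-\eta]$ for some $\eta=\eta(Q)>0$. Since rows and columns sum to zero,
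$$Q=\sum_{\alpha,\beta<r}Q_{\alpha\beta}(e_\alpha-e_r)(e_\beta-e_r)^\top.$$

Fix $\varepsilon\in(0,1)$. Split each nonzero term of $(1-\varepsilon)Q$ into $N$ equal parts, and add the parts in $N$ rounds, one part of each term per round. This gives matrices $0=Q^0,\dots,Q^T=(1-\varepsilon)Q$, which need not be symmetric.

Each $Q^t$ is entrywise within $O_Q(1/N)$ of $\theta Q$ for some $\theta\in[0,1-\varepsilon]$. Moreover, $p_{ij}+\theta Q_{\alpha\beta}\in[\varepsilon\eta,1-\varepsilon\eta]$. So for a large constant $N=N(Q,\varepsilon)$, all the thresholds in
$$A^t_{ij}=\mathbf 1[\omega_{ij}<p_{ij}+Q^t_{c_ic_j}]\qquad(i<j)$$
lie in $[0,1]$.

*Claim.* Fix $\gamma\in(0,1]$. Suppose that a random graph $A'$ ties with $A$ and differs from $A^{t-1}$ on a set $F$ with $\mathbb E|F|\le n^{2-\gamma}$. Then, for large $n$, some random graph that ties with $A$ has expected distance at most $n^{2-\gamma/5}$ from $A^t$.

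Start from $A'=A$ and $\gamma=1$, and apply the claim $T$ times. Since $\mathbb E\operatorname{dist}(A^T,A^*)\le\varepsilon n^2$, we get $\mathbb E\operatorname{cost}\le(\varepsilon+o(1))n^2$. As $\varepsilon$ is arbitrary, it remains to prove the claim.

**Setup for the claim.** Write $Q^t-Q^{t-1}=\delta uv^\top$, where $\delta>0$ and each of $u,v$ has one entry $1$, one entry $-1$ and all others zero. Put $x_i=u_{c_i}$ and $y_j=v_{c_j}$.

Let $R$ be the set of pairs on which $A^t$ and $A^{t-1}$ differ. For $ij\in R$ with $i<j$, the difference is $x_iy_j$. Given the labels, pairs belong to $R$ independently with probabilities $\delta|x_iy_j|$.

Cut $[n]$ into at most $2n/s$ intervals of length at most $s=\lceil n^{\gamma/2}\rceil$. For an interval $U$ and $j>\max U$, the *cell* $(U,j)$ consists of the pairs $ij$ with $i\in U$. These cells form the *strip* of $U$.

Condition on the restriction of $R$ to this strip, on $|x_i|$ for $i\in U$, and on $|y_j|$ for $j>\max U$. The nonzero numbers among these $x_i$ and $y_j$ are then independent uniform signs. Indeed, they belong to distinct nodes, and the law of $R$ in the strip depends only on their absolute values.

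We define the following selections for each fixed $\pi$, and use them at $\pi=\Pi(A)$.

**Forming packets.** In each cell, take as the packet a largest subset of its pairs in $R$ with $\sum x_im_{ij}=0$. Let $\lambda$ count the omitted pairs of $R$. For fixed $\pi$, Lemma 2 and (F1) give $\mathbb Ee^{\lambda^2/(4s)}\le2e^{B/2}$.

There are at most $2n^2/s$ cells. Lemma 3, with $\Theta$ the labels, gives $\sum\mathbb E\lambda^2=O(n^2B)$. By Cauchy–Schwarz, the expected total number of omitted pairs is $O(n^2\sqrt{B/s})$.

**Selecting packets that avoid $F$.** For an interval $U$, form the vectors $g_j$ of Lemma 4. For $D\subseteq[n]$, let $\lambda_{U,D}$ be the least number of terms whose removal makes $\sum y_jg_j$ zero, where $j$ ranges over the indices $j>\max U$ with $j\notin D$ and $y_j\ne0$. Set
$$f_U=\max_{D\subseteq[n]}\Big(\frac{\lambda_{U,D}^2}{4n}-|D|\ln n\Big).$$
For fixed $\pi$, the packets depend only on $(x_i)_{i\in U}$ and the restriction of $R$ to the strip. Lemmas 2 and 4, with $\sum_Dn^{-|D|}\le e$, therefore give $\mathbb Ee^{f_U}\le2e^{1+(sB+S)/2}$. Lemma 3, applied to the strips, yields $\sum_U\mathbb Ef_U=O(nB+nS/s)$.

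Let $D_U$ be the set of $j$ whose cell $(U,j)$ meets $F$. Then $\sum_U|D_U|\le|F|$. The maximum in $f_U$ covers this choice however $F$ depends on the other variables, so
$$\sum_U\mathbb E\lambda_{U,D_U}^2=O\big(n^2B+n^2S/s+n^{3-\gamma}\ln n\big).\tag{3}$$
In each strip, discard the packets indexed by $D_U$, and then $\lambda_{U,D_U}$ further packets so that the remaining sum vanishes.

**Conclusion.** The surviving packets avoid $F$, so $A'$ agrees with $A^{t-1}$ on them. Change these entries to those of $A^t$. By Lemmas 4 and 1, the result ties with $A$.

It can differ from $A^t$ only on $F$, within an interval, on omitted pairs, or on discarded packets. A packet has at most $s$ pairs. By (3) and Cauchy–Schwarz, the expected distance is
$$O\left(sn^{2-\gamma}+ns+n^2\sqrt{\frac Bs}+n^2\sqrt{\frac{sB+S}{n}+\frac{s\ln n}{n^\gamma}}\right)\le n^{2-\gamma/4+o(1)}.$$
This proves the claim.

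**Part (b).** Send the message $1$ along every edge, and use the score $\sum_j|\deg(j)-\sum_ip_{ij}|$. Its expectation on $A$ is at most $n^{3/2}$.

Some row $\alpha$ of $Q$ has mean $\mu\ne0$. Given $c_j=\alpha$, the entries $A^*_{ij}$ with $i\ne j$ are independent with means $p_{ij}+\mu$. By Hoeffding's inequality and a union bound, with high probability at least $n/(2r)$ nodes each contribute at least $|\mu|n/2$. The score of $A^*$ is then at least $|\mu|n^2/(4r)$.

An edit changes the score by at most two. So the threshold $|\mu|n^2/(16r)$ withstands $|\mu|n^2/(16r)$ edits. ∎

### A.3 Proof of Theorem 2

**Part (a): parameters.** We form packets at $q$ scales, recycling the pairs omitted at one scale into the next.

Let $R$ be the set of pairs on which $A^*$ and $A$ differ. On $R$, the difference is $\sigma_i\sigma_j$. Given $\sigma$, each pair lies in $R$ independently with probability $\delta$. Thus $R$ is independent of $\sigma$, and $\mathbb E|R|\le nd/2$.

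If $d^{1/(q+1)}\le130B$, the bound follows by taking $A'=A$. Otherwise, put
$$k=\lfloor d^{1/(q+1)}\rfloor\ge128B,\qquad a=\sqrt{32kB},\qquad\rho=a/k\le\tfrac12.$$
For $1\le t\le q$, let $s_t=k^{t-1}\lceil k/\delta\rceil$. Since $k^{q+1}\le d$, we have $s_t\le2n/k\le n$. At level $t$, cut $[n]$ into consecutive intervals of length $s_t$, the last possibly shorter. Their number satisfies
$$n_t\le2n/s_t\le2d/k^t.$$
For $t>1$, each interval is a union of at most $k$ *children* at level $t-1$. In this proof, the cell $(U,j)$ is defined for every $j$ and consists of the pairs $ij$ with $i\in U$ and $i<j$. The cells of one level are disjoint.

**Forming packets.** Each cell receives at most $4k$ disjoint *pieces*. At level 1, these are its first $4k$ pairs in $R$, taken as singletons, and any excess pairs are discarded. At higher levels, the pieces are the remainders, defined next, of the cells $(U',j)$ for the children $U'$ of $U$.

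Choose a largest family of pieces whose union satisfies $\sum\sigma_im_{ij}=0$. This union is the cell's packet. If at most $a$ pieces are omitted, their union is the cell's *remainder*. Otherwise the cell *fails*: the omitted pieces are discarded and the remainder is empty. Remainders at level $q$ are also discarded.

All packets are disjoint. By induction, a level-$t$ remainder has at most $a^t$ pairs, and a level-$t$ cell receives at most $4ka^{t-1}$ pairs.

**Failures are rare.** The zero-sum condition is unchanged by a global sign change. By induction, the packet and remainder of $(U,j)$ therefore depend only on $\pi$, on $R$ in that cell, and on $(\sigma_i)_{i\in U}$ *up to a global sign*.

Fix $\pi$, and condition on $R$ and on the signs within each child up to a global sign. At level 1, regard single nodes as the children. The pieces are now fixed, and their sums $\sum\sigma_im_{ij}$ are fixed vectors multiplied by independent uniform signs. By (F1) and Lemma 2, the failure probability is at most
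$$e^{B-a^2/(8k)}=e^{-3B}\le n^{-3}.$$
Apply Lemma 3 to the failure indicators of one level, with $\Theta=\sigma$ and $\kappa=2n^{-3}$. At the actual trace, the expected number of failures at that level is at most $nB+2/n\le2nB$.

**Pairs lost while forming packets.** There are three sources.

1. *Excess at level 1.* The number $Y$ of pairs of $R$ in a cell is binomial with mean at most $k+1$. Hence
$$\mathbb E(Y-4k)_+\le\mathbb Ee^{Y-4k}\le e^{(e-1)(k+1)-4k}\le e^{-k}\le n^{-2}.$$
The expected total is at most $1\le nd\rho^q$.
2. *Failures.* The expected loss is at most
$$2nB\sum_{t\le q}4ka^{t-1}\le16nBka^{q-1}=\tfrac12na^{q+1}\le nd\rho^q.$$
3. *Final remainders.* These contain at most $n\,n_qa^q\le2nd\rho^q$ pairs.

**Selecting packets.** Fix a level $t$. Discard the at most $n$ packets of cells $(U,j)$ with $j\in U$. For each $U$, form the vectors $g_j$ of Lemma 4 with $x_i=\sigma_i$. Discard the least number $\lambda_U$ of packets that makes $\sum_{j>\max U}\sigma_jg_j$ zero.

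For fixed $\pi$, $R$ and $(\sigma_i)_{i\in U}$, the vectors $g_j$ are fixed, and the signs $\sigma_j$ with $j>\max U$ are independent and uniform. Lemmas 2, 3 and 4 give
$$\sum_U\mathbb E\lambda_U^2\le4n\Big[nB+n_t\Big(\frac{s_tB+S}2+\ln2\Big)\Big]\le12n^2B+2nn_tS.$$
By Cauchy–Schwarz, at most $5n\sqrt{n_tB}+n_t\sqrt{2nS}$ packets are discarded at this level in expectation, including those with $j\in U$. Each has at most $4ka^{t-1}$ pairs. Using $n_t\le2d/k^t$, the expected number of pairs lost is at most
$$5n\sqrt{dk}\,(32B)^{t/2}+8d\sqrt{2nS}\,\rho^{t-1}.$$
Since $32B=k\rho^2$ and $k^{q+1}\le d$, the sum over $t\le q$ is at most $10nd\rho^q+23nd\sqrt{S/n}$.

**Conclusion.** Change $A$ to $A^*$ on all surviving packets. By Lemmas 4 and 1, the result ties with $A$. It differs from $A^*$ only on discarded pairs, so
$$\mathbb E\operatorname{cost}\le14nd\rho^q+23nd\sqrt{S/n}.$$
The stated inequality follows from $\rho^2\le64B/d^{1/(q+1)}$. For fixed $\delta$ and $q$, with $B,S=n^{o(1)}$, it gives $n^{3/2+1/(2q+2)+o(1)}$. Since $q$ is arbitrary, the final assertion follows.

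**Part (b).** For a graph $G$, the two layers compute
$$u=G\mathbf 1-\tfrac n2\mathbf 1,\qquad v=Gu.$$
All messages are integers of absolute value at most $n$. The decoder adds $v_j$ to one feature of node $j$, so the mean squared node error is $\|v\|^2/n$. We use the threshold $\|v\|=n^{15/8}$. Below, $O_P$ and $o_P$ denote orders in probability.

Let $h$ be the sign vector of the two Syn-Com halves, and let $p=(1+\tau)/2$. Then
$$P=\tfrac12\mathbf 1\mathbf 1^\top+\tfrac\tau2hh^\top-pI,\qquad P\mathbf 1=(n/2-p)\mathbf 1.$$

*Normal graphs.* For $G=A$, we have $u=(A-P)\mathbf 1-p\mathbf 1$. Second moments show that $\|u\|$, $\mathbf 1^\top u$ and $h^\top u$ are $O_P(n)$. Thus $\|Pu\|=O_P(n^{3/2})$. By (1), the operator norm of $A-P$ is $O_P(n^{3/4})$. Hence $\|v\|=O_P(n^{7/4})$, which is below the threshold with high probability.

*Edited planted graphs.* Let $G=A^*+\Delta$, where $\Delta$ lies within a given budget of $o(n^{3/2})$ edits. Write
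$$G=P+\delta\sigma\sigma^\top+W,\qquad W=N-\delta I+\Delta,\qquad N=A^*-\mathbb E[A^*\mid\sigma].$$
Second moments show that $\|N\mathbf 1\|$, $\|N\sigma\|$, $\sigma^\top N\mathbf 1$ and $\|P\sigma\|$ are $O_P(n)$. Also $\|\Delta\|_F=o(n^{3/4})$ and $\sum_{i,j}|\Delta_{ij}|=o(n^{3/2})$. Therefore, uniformly over $\Delta$,
$$\|W\mathbf 1\|+\|W\sigma\|=o_P(n^{5/4}),\qquad\sigma^\top W\mathbf 1=o_P(n^{3/2}).$$
Put $\zeta=\sigma^\top\mathbf 1$. Then $u=\delta\zeta\sigma+W\mathbf 1-p\mathbf 1$. This gives $\|u\|=o_P(n^{5/4})$ and $\sigma^\top u=\delta n\zeta+o_P(n^{3/2})$, so
$$\sigma^\top v=\delta n\,\sigma^\top u+\big((P+W)\sigma\big)^\top u=\delta^2n^2\zeta+o_P(n^{5/2}).$$
Thus $\|v\|/n^2\ge\delta^2|\zeta|/\sqrt n-o_P(1)$, uniformly over $\Delta$. Since $\zeta/\sqrt n$ converges in law to a standard normal variable, all these graphs exceed the threshold with high probability. ∎

### A.4 Proof of Theorem 3

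We first record a bound on $C$. If $\Xi$ has rank at most $k$ and entries in $[-1,1]$, its Schatten $4/3$-norm is at most $k^{1/4}\|\Xi\|_F\le k^{1/4}n$. Hölder's inequality for Schatten norms gives
$$C(G)\ge\frac{\langle G-P,\Xi\rangle^4}{kn^4}.\tag{4}$$

**Part (a).** Choose an integer $k=o(n)$ with $B=o(k)$ and $S=o(k^2)$. Then $k\to\infty$. Give node $i$ the class $c_i=i\bmod k$. Let $\xi$ be a symmetric matrix indexed by the classes, with zero diagonal and independent uniform signs above it, independent of $\omega$. Put
$$\Xi_{ij}=\xi_{c_ic_j},\qquad A^*_{ij}=\mathbf 1[\omega_{ij}<p_{ij}+\delta\,\Xi_{ij}].$$
As before, the set $R$ of changed pairs is independent of $\xi$, and the change on $ij\in R$ is $\Xi_{ij}$.

Cut $[n]$ into at most $2n/k$ intervals of length at most $k$. For each ordered pair $(U,V)$ of intervals, possibly equal, form a *block* from the pairs with $i\in U$, $j\in V$ and $c_i<c_j$. The blocks partition the pairs with distinct classes. Within a block no pair of classes repeats, so its signs are independent.

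A block has at most $k^2$ pairs and touches at most $2k$ nodes. Associate with each pair its contribution to the left sides of (2). By (F1) and (F2), these vectors have at most $e^{2kB+S}$ subset sums.

In each block, keep a largest neutral subset of the changes, and let $\lambda$ count the omitted ones. Lemmas 2 and 3, with $\Theta=\xi$, give
$$\sum\mathbb E\lambda^2\le4k^2\Big[nB+\frac{4n^2}{k^2}\Big(kB+\frac S2+\ln2\Big)\Big]=O\big(n^2(kB+S)\big).$$
Apply the kept changes to $A$ to obtain $A'$. It ties with $A$ by Lemma 1. By Cauchy–Schwarz,
$$\mathbb E\operatorname{dist}(A',A^*)=O\big(n^2\sqrt{B/k+S/k^2}\big)=o(n^2).$$

Given $\xi$, the variable $\langle A^*-P,\Xi\rangle$ has mean $(\delta-o(1))n^2$ and variance $O(n^2)$. Hence $\langle A'-P,\Xi\rangle=(\delta+o_P(1))n^2$. By (4),
$$C(A')/n^3\ge(\delta+o_P(1))^4\,n/k\to\infty.$$

**Part (b).** If node $i$ sends the integer $2^{i-1}$, the sum received by each node determines its neighborhood. This uses $B=O(n)$, and we may take $\phi=0$.

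For the second detector, send zero messages. Decode each unordered pair to its own constant $\hat A_{ij}\in(0,1/2)$, with distinct constants for distinct pairs and zero on the diagonal. Use the absolute error and one-hot $\phi$. The value $1-\hat A_{ij}$ occurs among the errors exactly when $ij$ is an edge, so the summary determines the graph. Since $|\mathcal E|=O(n^2)$, we have $S=O(n^2)$. ∎

### A.5 Proof of Corollary 4

The graphs $A'$ and $A$ always have equal scores, so the two score distributions coincide. The AUROC is therefore $1/2$.

For the score $C$, by (1) it suffices to show that $C(A')/n^3\to\infty$ in probability. In the second case this is Theorem 3(a). In the first, put $\Xi_{ij}=Q_{c_ic_j}$. This matrix has rank at most $r$, and its entries lie in $[-1,1]$ by admissibility. Given the labels, $\langle A^*-P,\Xi\rangle$ has variance $O(n^2)$ and mean
$$\sum_{i\ne j}Q_{c_ic_j}^2=\big(r^{-2}\|Q\|_F^2+o_P(1)\big)n^2.$$
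By Theorem 1(a), replacing $A^*$ with $A'$ changes this inner product by $o_P(n^2)$. Now (4) gives $C(A')=\Omega(n^4)$ with high probability. ∎
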